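\documentclass[a4paper,10pt]{article}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{amsmath,amsthm,amsfonts}

\newcommand{\norm}[1]{\left\lVert #1 \right\rVert_\infty}
\newcommand{\Z}{\mathbb{Z}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Short Proofs of the Tight Performance Bounds for\\ Non-Stationary Approximate Modified Policy Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study approximate Modified Policy Iteration with periodic policies in discounted Markov Decision Processes. Lesner and Scherrer (2013) bounded the loss of this algorithm and showed that their bound is attained. We give a short proof of each result, for all values of the parameters. Adding constants to the errors does not affect the policies, and for the right constants the classical monotonicity argument for the exact algorithm applies and yields the bound. For tightness, we show that the inequalities which make the bad policies greedy pass from one iteration to the next, so that the iterates need not be computed. We also make explicit a condition on the initial policies that the original proof uses, show that it cannot be dropped, and give a bound valid for arbitrary initial policies.
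\end{abstract}

\section{Introduction}

We work with a \emph{Markov Decision Process} (MDP) with state space $X$, finite action space $A$, transition kernel $P$, bounded reward $r$ and discount factor $0<\gamma<1$ \citep{puterman,ndp}. Functions on $X$ are bounded and measurable, inequalities between them are pointwise, and real numbers are identified with constant functions.

A stationary policy $\pi:X\to A$ has an expected reward $r_\pi$ and a kernel $P_\pi$. The Bellman operators are
\[
T_\pi v=r_\pi+\gamma P_\pi v \qquad\text{and}\qquad Tv=\max_\pi T_\pi v .
\]
The value $v_\pi$ of $\pi$ is the fixed point of $T_\pi$. The optimal value $v_*$ is the fixed point of $T$, and it dominates the value of every policy, stationary or not. We call $\pi$ \emph{greedy} for $v$ when $T_\pi v=Tv$. The Bellman operators are monotone, and for every constant $a$,
\begin{equation}\label{eq:const}
T_\pi(v+a)=T_\pi v+\gamma a,\qquad T(v+a)=Tv+\gamma a .
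\end{equation}

Modified Policy Iteration (MPI) is due to \citet{putermanshin}. At iteration $k\ge1$, its approximate version picks a policy $\pi_k$ greedy for $v_{k-1}$ and sets $v_k=(T_{\pi_k})^{m+1}v_{k-1}+\epsilon_k$, where the function $\epsilon_k$ is an error. The choice $m=0$ gives Value Iteration (VI), and $m=\infty$ gives Policy Iteration (PI). The following guarantee is known. We do not use it, and it is the case $\ell=1$ of Theorem~\ref{thm:bound} below.

\begin{theorem}[{\citealp[Remark 2]{ampi}}]\label{thm:stationary}
If $\norm{\epsilon_k}\le\epsilon$ for all $k$, then for all $k\ge1$,
\[
\norm{v_*-v_{\pi_k}}\le\frac{2(\gamma-\gamma^k)}{(1-\gamma)^2}\,\epsilon+\frac{2\gamma^k}{1-\gamma}\norm{v_*-v_0}.
\]
\end{theorem}

\citet{sl12} found that, for VI and PI, cycling through the last $\ell$ policies replaces one factor $1-\gamma$ in the first denominator by $1-\gamma^\ell$. \citet{ls13,ls15} extended this to every $m$ and proved that the resulting bound is tight. The purpose of this article is to prove these last two results more simply.

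\section{Main Results}\label{sec:main}

Fix $m\in\{0,1,\dots,\infty\}$ and a period $\ell\ge1$. The algorithm of \citet{ls13} starts from a function $v_0$ and $\ell-1$ policies $\pi_0,\pi_{-1},\dots,\pi_{2-\ell}$. With the notation
\[
T_k=T_{\pi_k},\qquad S_k=T_kT_{k-1}\cdots T_{k-\ell+1},
\]
iteration $k\ge1$ reads
\begin{align*}
&\pi_k\text{ is any policy greedy for }v_{k-1}, &&\text{(greedy step)}\\
&v_k=S_k^{\,m}\,T_kv_{k-1}+\epsilon_k. &&\text{(evaluation step)}
\end{align*}
The output is the periodic policy $\pi_{k,\ell}$, which plays $\pi_k,\pi_{k-1},\dots,\pi_{k-\ell+1}$ and then starts over. Its value $v_{\pi_{k,\ell}}$ is the fixed point of the $\gamma^\ell$-contraction $S_k$. For $m=\infty$ we read $S_k^{\,m}u$ as $\lim_nS_k^{\,n}u=v_{\pi_{k,\ell}}$. We measure how far the initial policies are from being greedy by
\[
\eta=\max_{2-\ell\le j\le1}\norm{Tv_0-T_jv_0}.
\]
Thus $\eta=0$ if $\ell=1$, or if the initial policies are all greedy for $v_0$. The first result is proved in Section~\ref{sec:bound}.

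\begin{theorem}\label{thm:bound}
Let $0\le m\le\infty$ and $\ell\ge1$. If $\norm{\epsilon_k}\le\epsilon$ for all $k$, then for all $k\ge1$,
\[
\norm{v_*-v_{\pi_{k,\ell}}}\le
\frac{2(\gamma-\gamma^k)}{(1-\gamma)(1-\gamma^\ell)}\,\epsilon
+\frac{2\gamma^k}{1-\gamma}\norm{v_*-v_0}
+\frac{\gamma^k}{1-\gamma}\,\eta .
\]
\end{theorem}

For $\eta=0$ this is exactly the bound of \citet[Theorem 2]{ls13}. Their statement allows arbitrary initial policies and has no third term. However, the proof of their Lemma~5 replaces $S_1$ by $(T_1)^\ell$, which amounts to taking all the initial policies equal to $\pi_1$, and then $\eta=0$. Theorem~\ref{thm:bound} therefore contains the bound that their argument establishes. For arbitrary initial policies the two-term bound is false, even when $k$ is large.

\begin{example}
Let $\ell\ge2$ and take three states. State $x$ is absorbing with reward $0$. State $y$ has two self-loops, with rewards $0$ and $-1$. From state $z$ one moves either to $y$ with reward $0$, or to $x$ with reward $-\theta<0$. Let $v_0=v_*=0$, let all errors vanish, and let the initial policies use the costly loop. The two-term bound would force the loss to be zero for every $k$. Yet $\pi_{1,\ell}$ loses at least $\gamma$ at $y$. Next fix $k\ge2$ and $1\le m<\infty$. We have $v_1(y)\le-\gamma$ and $v_{j+1}(y)\le\gamma^{\ell m+1}v_j(y)$ for all $j$, so $v_{k-1}(y)$ is negative, and it does not depend on $\theta$. If $\theta<\gamma|v_{k-1}(y)|$, then $\pi_k$ moves from $z$ to $x$, and $\pi_{k,\ell}$ loses $\theta$ at $z$.
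\end{example}

The second result says that the bound is attained.

\begin{theorem}[{\citealp[Theorem 3]{ls13}}]\label{thm:tight}
Let $0\le m\le\infty$, $\ell\ge1$ and $\epsilon>0$. There are a deterministic MDP and a run of the algorithm, with $v_0=v_*$, $\eta=0$ and $\norm{\epsilon_k}\le\epsilon$ for all $k$, for which equality holds in Theorem~\ref{thm:bound} at every iteration $k\ge1$.
\end{theorem}

We use the chain and the errors of \citet{ls13}, which build on \citet[Example 6.4]{ndp}. We continue their chain to the left in place of its absorbing state, which removes the boundary cases. Let $X=\Z$, and define the costs
\[
c_i=0\quad(i\le0),\qquad c_i=\frac{2(\gamma-\gamma^i)}{1-\gamma}\,\epsilon\quad(i\ge1).
\]
They are bounded, non-negative and non-decreasing, with $c_1=0$ and $c_{k+1}=\gamma(c_k+2\epsilon)$ for $k\ge1$. In state $i$, action $\leftarrow$ leads to $i-1$ with reward $0$, and action $\rightarrow$ leads to $i+\ell-1$ with reward $-c_i$. Hence $v_*=0$. For $j\ge2-\ell$ and $k\ge1$, put
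\begin{equation}\label{eq:run}
v_0=0,\qquad
\pi_j(i)=\begin{cases}\rightarrow&\text{if }i=j,\\ \leftarrow&\text{otherwise,}\end{cases}
\qquad
\epsilon_k(i)=\begin{cases}-\epsilon&\text{if }i=k,\\ \epsilon&\text{if }i=k+\ell,\\ 0&\text{otherwise.}\end{cases}
\end{equation}
Since $c_j=0$ for $j\le1$, we have $\eta=0$. From state $k$, the policy $\pi_{k,\ell}$ pays $c_k$, jumps to $k+\ell-1$, and is back in $k$ at the end of the period. Its loss there is $c_k/(1-\gamma^\ell)$, which is the bound of Theorem~\ref{thm:bound}. It remains to check that the policies \eqref{eq:run} are admissible choices in the greedy step, and we do so in Section~\ref{sec:tight}.

\section{Discussion}

The proof of the upper bound in \citet{ls13} follows the stationary analyses of \citet{thiery} and \citet{ampi}; see \citet[Section 2.5.2]{abstractdp} for a textbook treatment of the stationary case. It tracks three coupled sequences (a residual, a distance and a shift), unrolls their recursions, and adds up sums whose dependence on $m$ cancels at the end. The shorter arguments of \citet{sl12} cover $m=0$ and $m=\infty$ only, with a separate proof for each. Our proof is one induction, in which the residual has the right sign and is never estimated. The only quantitative step is the scalar recursion of approximate VI, and $m$ appears in no estimate.

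Several ingredients are borrowed. Propagating an inequality $u\le T_\pi u$ is the classical way to analyze exact MPI (\citealp{putermanshin}; \citealp[Section 6.5]{puterman}). Translating $v_0$ by a constant to start this argument is also a known device; see \citet{canbolat} and \citet[Section 2.5]{abstractdp} on MPI from an arbitrary initial value. The identity $T_{k+1}S_k=S_{k+1}T_{k-\ell+1}$ is used by \citet{sl12} and \citet{ls13}. \citet[Section 4.6]{sidford} modify sampled VI, using underestimates, so as to maintain $u\le T_\pi u$. What we have not found in earlier work is that approximate MPI needs no modification to have such an invariant. It suffices to translate each error, in the analysis only, into an interval $[-h,-\gamma^\ell h]$. This interval has length $2\epsilon$ when $h=2\epsilon/(1-\gamma^\ell)$, which explains the constant in the bound.

For tightness, \citet{ls13} establish a six-case formula for $v_k(i)$ and then compare the two actions on six families of states. We keep only the comparison between the actions, which turns out to be a sufficient induction hypothesis.

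Both proofs remain valid if $m$ changes from one iteration to the next. On the other hand, translation by constants is a max-norm technique. It does not give the componentwise estimate from which \citet{ls13} deduce a corollary in weighted $L_2$ norm.

\section{Proof of Theorem~\ref{thm:bound}}\label{sec:bound}

Define the numbers
\[
\delta=\norm{v_*-v_0},\qquad g=\frac{2\delta+\eta}{1-\gamma},\qquad h=\frac{2\epsilon}{1-\gamma^\ell}.
\]
The bound to be proved is $B_k=\gamma^kg+\frac{\gamma-\gamma^k}{1-\gamma}h$. It satisfies $B_1=\gamma g$ and $B_{k+1}=\gamma(B_k+h)$.

Suppose that we add constants to $v_0$ and to the errors $\epsilon_k$, and keep the same policies. By \eqref{eq:const}, each $v_k$ changes by a constant. So the policies are still greedy, and neither $\eta$ nor the loss changes. The intervals $[-g,-\gamma g-\eta]$ and $[-h,-\gamma^\ell h]$ have lengths $2\delta$ and $2\epsilon$. Keeping the numbers $g$ and $h$ fixed, we may therefore assume that
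\begin{equation}\label{eq:window}
-g\le v_0-v_*\le-\gamma g-\eta
\qquad\text{and}\qquad
-h\le\epsilon_k\le-\gamma^\ell h\quad(k\ge1).
\end{equation}

\begin{lemma}\label{lem:monotone}
Under \eqref{eq:window}, the function $u_k=Tv_{k-1}=T_kv_{k-1}$ satisfies, for all $k\ge1$,
\[
v_*-B_k\le u_k\le S_ku_k .
\]
\end{lemma}

\begin{proof}
For $k=1$, \eqref{eq:window} gives $u_1\ge T(v_*-g)=v_*-B_1\ge v_0+\eta$. By the definition of $\eta$, it follows that $T_jv_0\ge v_0$ for $2-\ell\le j\le1$. Monotonicity then gives $S_1u_1=T_1(T_0\cdots T_{2-\ell}\,T_1v_0)\ge T_1v_0=u_1$.

Assume the claim for $k$. The sequence $(S_k^{\,n}u_k)_{n\ge0}$ is then non-decreasing, so $w=S_k^{\,m}u_k$ satisfies $u_k\le w\le S_kw$. By \eqref{eq:window}, $w-h\le v_k\le w-\gamma^\ell h$. The first inequality for $k+1$ follows at once:
\[
u_{k+1}=Tv_k\ge T(u_k-h)\ge T(v_*-B_k-h)=v_*-B_{k+1}.
\]
For the second, observe that
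\[
v_k\le S_kw-\gamma^\ell h=S_k(w-h)\le S_kv_k .
\]
We apply $T_{k+1}$, regroup the factors, and use $T_{k-\ell+1}v_k\le Tv_k=u_{k+1}$:
\[
u_{k+1}=T_{k+1}v_k\le T_{k+1}S_kv_k=S_{k+1}T_{k-\ell+1}v_k\le S_{k+1}u_{k+1}.\qedhere
\]
\end{proof}

By Lemma~\ref{lem:monotone} and monotonicity,
\[
v_*-B_k\le u_k\le\lim_{n\to\infty}S_k^{\,n}u_k=v_{\pi_{k,\ell}}\le v_* ,
\]
which proves Theorem~\ref{thm:bound}.

\section{Proof of Theorem~\ref{thm:tight}}\label{sec:tight}

In the MDP on $\Z$ of Section~\ref{sec:main}, take the initial value, the policies and the errors \eqref{eq:run}, and define $v_1,v_2,\dots$ by the evaluation step.

We first compute $S_k$ by following $\pi_k,\dots,\pi_{k-\ell+1}$. A trajectory started at $i\ne k$ only moves left: at time $t$ it is in state $i-t$, whereas $\pi_{k-t}$ plays $\rightarrow$ only in state $k-t$. A trajectory started at $k$ pays $c_k$, merges at time $1$ with the one started at $k+\ell$, and so ends in $k$. Hence, for every function $u$,
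\begin{equation}\label{eq:S}
S_ku(i)=\gamma^\ell u(i-\ell)\quad(i\ne k),\qquad S_ku(k)=\gamma^\ell u(k)-c_k .
\end{equation}

Put $u_k(i)=\gamma v_{k-1}(i-1)$. With respect to $v_{k-1}$, action $\leftarrow$ in state $i$ is worth $u_k(i)$, and action $\rightarrow$ is worth $u_k(i+\ell)-c_i$. Write $\Delta u(i)=u(i+\ell)-u(i)$ and
\[
C_k=\{u:\ \Delta u(i)\le c_i\text{ for all }i\in\Z,\text{ with equality at }i=k\}.
\]
Thus $u_k\in C_k$ means that $\leftarrow$ is a best action in every state and that $\rightarrow$ ties with it in state $k$. In that case $\pi_k$ is greedy for $v_{k-1}$, and $T_kv_{k-1}=u_k$.

\begin{lemma}\label{lem:greedy}
For all $k\ge1$, $u_k\in C_k$.
\end{lemma}

\begin{proof}
The case $k=1$ holds because $u_1=0$ and $c_1=0$. Assume that $u_k\in C_k$.

We claim that $S_k$ maps $C_k$ into itself. Let $u\in C_k$. By \eqref{eq:S}, $\Delta(S_ku)(k)=c_k$. Moreover $S_ku(i+\ell)\le\gamma^\ell u(i)$ for every $i$. Indeed, this is an equality unless $i+\ell=k$, and in that case it follows from $\gamma^\ell\Delta u(k-\ell)\le\gamma^\ell c_{k-\ell}\le c_k$. So for $i\ne k$,
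\[
\Delta(S_ku)(i)\le\gamma^\ell u(i)-\gamma^\ell u(i-\ell)\le\gamma^\ell c_{i-\ell}\le c_i ,
\]
which proves the claim.

It follows that $w=S_k^{\,m}u_k$ belongs to $C_k$, also for $m=\infty$ since $C_k$ is closed. As $v_k=w+\epsilon_k$,
\[
\Delta u_{k+1}(i+1)=\gamma\bigl(\Delta w(i)+\Delta\epsilon_k(i)\bigr).
\]
For $i=k$ the right-hand side equals $\gamma(c_k+2\epsilon)=c_{k+1}$. For $i\ne k$ we have $\Delta\epsilon_k(i)\le0$, so it is at most $\gamma c_i\le c_{i+1}$. Hence $u_{k+1}\in C_{k+1}$.
\end{proof}

By Lemma~\ref{lem:greedy}, \eqref{eq:run} describes a run of the algorithm. Since $v_{\pi_{k,\ell}}$ is the fixed point of $S_k$, \eqref{eq:S} gives $v_{\pi_{k,\ell}}(k)=-c_k/(1-\gamma^\ell)$. Therefore, for every $k\ge1$,
\[
\norm{v_*-v_{\pi_{k,\ell}}}\ge\frac{c_k}{1-\gamma^\ell}=\frac{2(\gamma-\gamma^k)}{(1-\gamma)(1-\gamma^\ell)}\,\epsilon .
\]
As $v_0=v_*$ and $\eta=0$, Theorem~\ref{thm:bound} is the reverse inequality. This proves Theorem~\ref{thm:tight}.

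\begin{thebibliography}{11}

\bibitem[Bertsekas(2018)]{abstractdp}
D.~P. Bertsekas.
\newblock \emph{Abstract Dynamic Programming}, 2nd edition.
\newblock Athena Scientific, 2018.

\bibitem[Bertsekas and Tsitsiklis(1996)]{ndp}
D.~P. Bertsekas and J.~N. Tsitsiklis.
\newblock \emph{Neuro-Dynamic Programming}.
\newblock Athena Scientific, 1996.

\bibitem[Canbolat and Rothblum(2013)]{canbolat}
P.~G. Canbolat and U.~G. Rothblum.
\newblock (Approximate) iterated successive approximations algorithm for sequential decision processes.
\newblock \emph{Annals of Operations Research}, 208:309--320, 2013.

\bibitem[Lesner and Scherrer(2013)]{ls13}
B.~Lesner and B.~Scherrer.
\newblock Tight performance bounds for approximate modified policy iteration with non-stationary policies.
\newblock arXiv:1304.5610, 2013.

\bibitem[Lesner and Scherrer(2015)]{ls15}
B.~Lesner and B.~Scherrer.
\newblock Non-stationary approximate modified policy iteration.
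\newblock In \emph{ICML}, PMLR 37:1567--1575, 2015.

\bibitem[Puterman(1994)]{puterman}
M.~L. Puterman.
\newblock \emph{Markov Decision Processes}.
\newblock Wiley, 1994.

\bibitem[Puterman and Shin(1978)]{putermanshin}
M.~L. Puterman and M.~C. Shin.
\newblock Modified policy iteration algorithms for discounted Markov decision problems.
\newblock \emph{Management Science}, 24(11):1127--1137, 1978.

\bibitem[Scherrer et~al.(2012)]{ampi}
B.~Scherrer, M.~Ghavamzadeh, V.~Gabillon, and M.~Geist.
\newblock Approximate modified policy iteration.
\newblock In \emph{ICML}, 2012. arXiv:1205.3054.

\bibitem[Scherrer and Lesner(2012)]{sl12}
B.~Scherrer and B.~Lesner.
\newblock On the use of non-stationary policies for stationary infinite-horizon Markov decision processes.
\newblock In \emph{NIPS}, 2012. arXiv:1211.6898.

\bibitem[Sidford et~al.(2018)]{sidford}
A.~Sidford, M.~Wang, X.~Wu, and Y.~Ye.
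\newblock Variance reduced value iteration and faster algorithms for solving Markov decision processes.
\newblock In \emph{SODA}, 2018. arXiv:1710.09988.

\bibitem[Thiery and Scherrer(2010)]{thiery}
C.~Thiery and B.~Scherrer.
\newblock Performance bound for approximate optimistic policy iteration.
\newblock Technical report, INRIA, 2010.

\end{thebibliography}

\end{document}
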